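# Convex Bandits with Multiple Optimal Arms: Dimension-Free Regret and the Failure of Sub-Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

If a fraction $p\le 1/2$ of the arms is optimal and nothing else is known, the minimax regret over $T$ rounds is $\Theta(\sqrt{T/p})$, however many arms there are. We prove that convexity improves the dependence on $p$ exponentially, while the size of the action set still plays no role. On any convex body, if the minimizers of a bounded convex loss fill a fraction $p$ of the volume, then regret $\mathrm{polylog}(T/p)\sqrt T$ is achievable. The bound does not depend on the dimension, even logarithmically. It holds for every log-concave reference measure, needs no knowledge of $p$, and extends to infinite-dimensional action sets. A lower bound of order $\log(1/p)\sqrt T$ shows that only the exponent of the logarithm can be improved. We also prove that sub-sampling cannot give this result. On some bodies, every algorithm confined to a random subspace of dimension $T^{\epsilon}$ has regret $\Omega(T^{1-2\epsilon})$, while ours has regret $\sqrt T\,\mathrm{polylog}\,T$.

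## 1 Introduction

A bandit problem with many correct answers should be easy even when its action set is huge. For unstructured arms this is now understood. With $A$ optimal arms among $K$, Ji et al. (2026a) determined the minimax regret $\frac{K-A}{\sqrt{KA}}\sqrt T$ up to logarithmic factors, and Ji et al. (2026b) removed those factors. For $p=A/K\le 1/2$ the rate is $\sqrt{T/p}$. It is attained by sub-sampling, and it depends on the action set only through $p$.

However, in a large design space $p$ is often exponentially small, so the learner must use structure. The standard structure is convexity. It gives regret $d^{3/2}\sqrt T$ up to logarithms in dimension $d$ (Fokkema et al., 2024), which brings back the size of the action set and ignores $p$. This leads to the question:

> *Can a learner exploit convexity at a price that depends only on the fraction of optimal arms?*

We show that it can. Write $\Xi_{\mu,p}$ for the convex losses whose minimizers have probability at least $p$ under a log-concave measure $\mu$. For small $p$ and $T\ge\log^2(1/p)$, our results give

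$$
\log(1/p)\sqrt T\;\lesssim\;\sup_{d,\,\mathcal K,\,\mu}\ \inf_{\mathtt{Alg}}\ \sup_{f\in\Xi_{\mu,p}}\mathrm{Regret}(T)\;\le\;\tilde O\big(\log^{8.5}(1/p)\sqrt T\big),
$$

where the first supremum is over all dimensions, convex bodies $\mathcal K$ and log-concave measures on $\mathcal K$. Our contributions are the following.

- **A dimension-free upper bound.** One algorithm competes with the best $p$-fraction of arms, for all $p$ simultaneously and with high probability (Theorem 4.1). No smoothness or Lipschitz condition is needed.
- **A lower bound on every body.** Polynomial dependence on $\log(1/p)$ is necessary on every convex body of large enough dimension (Theorem 5.1).
- **Sub-sampling fails.** Ji et al. (2026a) ask whether near-optimal algorithms must behave like sub-sampling. With convexity, sub-sampling can lose a factor close to $\sqrt T$, even if it samples an entire subspace (Theorem 6.1).
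- **A new search method.** We repeatedly compare two random low-dimensional polytopes, then condition the reference measure on a noisy image of the winner. This raises the probability of the optimal set without ever estimating a $d$-dimensional vector. The analysis uses the recently proved Kannan–Lovász–Simonovits (KLS) conjecture.

**Notation.** The letters $C,c$ denote positive universal constants, which are fixed only when they carry a subscript. The notation $\tilde O$ hides powers of $\log T$ and $\log\log(1/p)$, and never hides $d$. We write $|\cdot|$ for the Euclidean norm, $a_\pm=\max\{\pm a,0\}$, and $W_2$ for the quadratic Wasserstein distance. A measure is *isotropic* if it has mean zero and identity covariance. The measure $\nu|_{\mathcal C}$ is $\nu$ conditioned on $\mathcal C$. The *tilt* $\nu_h$ is the probability measure proportional to $e^{\langle h,x\rangle}\nu(dx)$.

## 2 Related Work

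**Bandits with Multiple Optimal Arms.** Zhu and Nowak (2020) and de Heide et al. (2021) analyzed sub-sampling and proved that adapting to $p$ is costly. Chaudhuri and Kalyanakrishnan (2018) studied regret against a quantile. These bounds, like those of Ji et al. (2026a,b), are polynomial in $1/p$. Ji et al. (2026b) list structured bandits as an open direction. Our schedule for unknown $p$ follows Hadiji (2019) and Zhu and Nowak (2020).

**Convex Bandits.** Regret $\mathrm{poly}(d)\sqrt T$ for stochastic losses is due to Agarwal et al. (2013), from whom we borrow the idea of evaluating bad points only coarsely. We use the algorithm of Fokkema et al. (2024) as a subroutine. Without many optimal arms a power of $d$ is unavoidable: Shamir (2013) proved a lower bound with exponent $1$, and Rajaraman and Han (2026) raised it to $4/3$.

**Random Subspaces and Localization.** Gordon's escape theorem shows that a Gaussian subspace meets any convex set of large solid angle. Cartis et al. (2023) and Larsen et al. (2022) apply this kind of conic geometry to optimization. Comparing a general log-concave measure with a Gaussian loses powers of $\log d$ (Bizeul and Klartag, 2025), and Theorem 6.1 shows that no choice of subspace avoids a dependence on $d$. Our update is a variant of stochastic localization (Eldan, 2013), steered by feedback. Observing one sample through an average of many is related to the kernel of Bubeck et al. (2017). Lemma A.3 is a coupling version of the Stein-kernel argument of Courtade et al. (2019).

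## 3 Problem Setup

The learner knows a convex body $\mathcal K\subset\mathbb R^d$, a probability measure $\mu$ on $\mathcal K$ with a log-concave density, and a horizon $T\ge2$. The main example of $\mu$ is the uniform measure. The unknown loss $f:\mathcal K\to[0,1]$ is convex and lower semicontinuous. In round $t$ the learner plays $x_t\in\mathcal K$ and observes $f(x_t)+\varepsilon_t$, where $\varepsilon_t$ is conditionally $1$-sub-Gaussian.

For $p\in(0,1)$ define

$$
f_p=\min\{s:\mu(f\le s)\ge p\},\qquad R_p(T)=\sum_{t=1}^T\big(f(x_t)-f_p\big)_+ .
$$

Let $\Xi_{\mu,p}=\{f:\mu(\arg\min f)\ge p\}$. On this class $f_p=\min f$, so $\mathbb E R_p(T)$ is the usual $\mathrm{Regret}(T)$. Our upper bounds control $R_p(T)$ for every convex loss, so they do not require exact ties.

## 4 Algorithms and Upper Bounds

The core procedure takes an integer $L\ge1$ and searches for a sublevel set of measure at least $e^{-L}$. Its parameters are

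$$
\begin{gathered}
\Lambda=4(L+1),\qquad W=C_1\Lambda,\qquad \eta=c_2/W^2,\qquad n=\lceil C_3W^4\rceil,\qquad \lambda=\eta/(3\sqrt n),\\
m=\lceil(64W)^2\rceil\,\lceil\log_2(C_4W)\rceil,\qquad N=\lceil C_5\Lambda\sqrt n\rceil .
\end{gathered}
$$

The constants are chosen in the order of their subscripts, with $C_1\ge1$.

**Algorithm 1 (Duel and Condition).** Set $\nu=\mu$. Repeat the following $N$ times, each time in affine coordinates in which the current $\nu$ is isotropic. Below, $S=n^{-1/2}\sum_{i\le n}X_i$ for independent $X_i\sim\nu$.

1. Draw $\xi_1,\dots,\xi_m$ independently from $\nu$. Form the *dictionary* $\mathcal P=\mathrm{conv}(0,\xi_1,\dots,\xi_m)$.
2. Draw independent copies $S_1,S_2$ of $S$. Form the *probes* $\mathcal Q_i=\frac13\big(S_i/\sqrt n+\mathcal P\big)$.
3. Ask a referee for a winner $I\in\{1,2\}$.
4. Set $Y=S_I+\zeta$, where $\zeta$ is a fresh standard Gaussian vector. Replace $\nu$ by the conditional law of $X_1$ given $S+\zeta'=Y$, where $\zeta'$ is an independent standard Gaussian vector.

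Every point of a probe is an average of three points of $\mathcal K$, one of which is the barycenter $0$. So a probe is a polytope of dimension at most $m$ inside $\mathcal K$.

Step 4 multiplies the density of $\nu$ by a constant times $\kappa(Y-x/\sqrt n)$, where $\kappa$ is the density of $n^{-1/2}\sum_{i\ge2}X_i+\zeta'$. This factor is positive and log-concave. Hence $\nu$ stays log-concave and keeps its support.

Given a level $\ell$, put $G_i=(\min_{\mathcal Q_i}f-\ell)_+$. A referee is *valid* if it names $i$ whenever $G_i<(1-\lambda)G_{3-i}$. Otherwise its choice may be random and may depend on the history.

To obtain a bandit algorithm, we decide each duel by running an $m$-dimensional convex bandit algorithm on both probes. This gives a routine $\mathtt{Search}(\ell,\Delta,L)$, specified in Appendix A.2, which looks for a point of loss at most $\ell+\Delta$. It uses at most $H(L)/\Delta^2$ pulls, where $H(L)=L^{17}\,\mathrm{polylog}(LT)\ge1$ is increasing in $L$.

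**Algorithm 2.** The input is a budget $B\in[1,T]$. Let $u_0=1$ and $\Delta_j=\frac13(\frac23)^j$, and let $\hat x\in\mathcal K$ be arbitrary. For $j=0,1,\dots$, as long as $H(1)\le B\Delta_j$:

1. Let $L_j$ be the largest integer with $H(L_j)\le B\Delta_j$, and let $\ell_j=u_j-2\Delta_j$.
2. Run $\mathtt{Search}(\ell_j,\Delta_j,L_j)$. If it returns a point, store that point as $\hat x$ and set $u_{j+1}=u_j-\Delta_j$. Otherwise set $u_{j+1}=u_j$.

Play $\hat x$ in all remaining rounds.

**Theorem 4.1.** *For every $d,\mathcal K,\mu$ and $f$, with probability at least $1-1/T$, Algorithm 2 satisfies*

$$
R_p(T)\le 6B\log T+\frac{3T}{B}\,H\big(\lceil\log(1/p)\rceil\big)\qquad\text{for all }p\in(0,1).
$$

*For $p\le1/2$, tuning $B$ to $p$ gives $R_p(T)=\tilde O(\log^{8.5}(1/p)\sqrt T)$. The choice $B=\sqrt T$ gives $\tilde O(\log^{17}(1/p)\sqrt T)$ without knowledge of $p$.*

The theorem rests on a geometric statement in which neither noise nor the scale of $f$ appears.

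**Theorem 4.2.** *Suppose that $\mathcal C=\{f\le\ell\}$ has $\mu(\mathcal C)\ge e^{-L}$ and that the referee is valid. Then, with probability at least $3/4$, some probe of Algorithm 1 meets $\mathcal C$. There are $O(L^3)$ probes, each of dimension $O(L^2\log 2L)$.*

**Remark 4.3 (Best-of-many sampling).** The best of $M$ draws from $\mu$ has loss at least $f_p$ with probability at least $1-Mp$. So Algorithm 2 competes with best-of-$M$ sampling at a cost polylogarithmic in $M$.

**Remark 4.4 (Infinite dimension).** Let $\mathcal K$ be a compact convex subset of a Banach space, and let $\mu$ have log-concave finite-dimensional marginals. Suppose that the noise is standard Gaussian and that $f$ has a known Lipschitz constant, however large. Then Theorem 4.1 holds in expectation, up to an additive universal constant.

Indeed, compactness gives a continuous linear map $\Pi$ into some $\mathbb R^d$ such that $f$ varies by at most $T^{-2}$ on each fibre in $\mathcal K$. Apply the theorem to the convex function $y\mapsto\min_{\Pi x=y}f(x)$, within the affine hull of the support of $\Pi\mu$, and play preimages. The quantile can only decrease, and the law of the history changes by at most $T^{-3/2}$ in total variation. There is no control on $d$ here, so the argument needs a bound that is entirely free of it.

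### 4.1 Proof Overview of Theorem 4.2

**Previous Analysis.** Sub-sampling fixes a small set in advance and shows that it contains an optimal arm. Convex bandit algorithms estimate gradients or separating hyperplanes, and pay for their $d$ coordinates.

**Our Approach.** We track the single number $-\log\nu(\mathcal C)$. Let $b$ be the barycenter of $\nu|_{\mathcal C}$, which the learner never learns.

1. By the KLS theorem, a sample from $\nu$ can be moved into $\mathcal C$ by a displacement of length $O(L)$, although the sample itself has length about $\sqrt d$.
2. The dictionary absorbs the fluctuations of this displacement. A typical probe meets $\mathcal C$ after translation by *any* vector within distance $1/100$ of $b$.
3. By convexity, a small shift along $b$ therefore improves a probe, and it does so robustly. Isoperimetry turns this into $\mathbb E\langle b,S_I\rangle\ge c$.
4. Conditioning increases $\log\nu(\mathcal C)$ by $\mathbb E\langle b,S_I\rangle/(2\sqrt n)$ on average, up to an error $O(L^2/n)$.

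For $n\asymp L^4$ the gain exceeds the error. The potential starts at most at $L$ and is nonnegative, so a probe meets $\mathcal C$ within $O(L\sqrt n)$ steps.

## 5 Lower Bounds

**Theorem 5.1.** *Let the noise be standard Gaussian and let $1\le k\le d$. In each of the following cases, every algorithm has regret at least $k\sqrt T/112$ on some $f\in\Xi_{\mu,p}$:*

1. *$\mu$ is uniform on $[-1,1]^d$, $p\le8^{-k}$ and $T\ge k^2$;*
2. *$\mathcal K$ and $\mu$ are arbitrary, $p\le(Ck)^{-k}$ and $T$ is large enough.*

Together with Theorem 4.1, this shows that $\log(1/p)$ takes the place of the dimension on every high-dimensional body, up to the degree of the polynomial.

### 5.1 Proof Overview of Theorem 5.1

We flatten the bottom of the quadratic losses of Shamir (2013) in $k$ coordinates. The flat region has measure $e^{-O(k\log 2k)}$, and locating it requires learning $k$ signs. The proof is in Appendix B.

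## 6 Impossibility of Dimension-Free Sub-Sampling

Call an algorithm *$m$-sub-sampling* if, before the first round, it draws an affine subspace $V$ of dimension at most $m$, and then plays only in $V\cap\mathcal K$. The law of $V$ may depend on everything except $f$. This covers random embeddings, and also algorithms that sample $m+1$ arms and play their mixtures.

**Theorem 6.1.** *For every large enough $m$ there are a convex body $\mathcal K$, with uniform measure $\mu$, and a number $p\ge\exp(-C\log^4m)$ with the following property. For every $T$, every $m$-sub-sampling algorithm has regret at least $T/(2m^2)$ on some $f\in\Xi_{\mu,p}$. This holds even without noise.*

Take $m=\lceil T^\epsilon\rceil$. Sub-sampling then has regret $\Omega(T^{1-2\epsilon})$. Since $\log(1/p)=O(\log^4T)$, Algorithm 2 has regret $\sqrt T\,\mathrm{polylog}\,T$ on the same class.

### 6.1 Proof Overview of Theorem 6.1

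The body is an intersection of $400d$ random slabs. We show that each of its $m$-dimensional sections has Gaussian width $O(\log^2m)$. In contrast, a random linear functional reaches order $\sqrt{\log(1/p)}$ on a $p$-fraction of the body. Once $\log(1/p)\gg\log^4m$, the subspace misses that fraction. The proof is in Appendix C.

## 7 Conclusion

For convex bandits, the fraction of optimal arms bounds the regret in every dimension, and it enters only through its logarithm. No subspace fixed in advance can deliver this guarantee.

Three questions remain open. The optimal exponent of $\log(1/p)$ lies between $1$ and $8.5$. We do not claim a polynomial-time implementation of the conditioning step. Finally, our analysis does not cover adversarial losses.

## A Proofs of Theorems in Section 4

### A.1 Proof of Theorem 4.2

We first analyze one step of Algorithm 1, conditionally on the past. Thus $\nu$ is isotropic and log-concave, and we assume $\nu(\mathcal C)\ge e^{-\Lambda}$. Let $b\in\mathcal C$ be the barycenter of $\nu|_{\mathcal C}$. Let $\sigma$ be the law of $S$, which is also isotropic and log-concave.

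**Lemma A.1 (Transport).** *If $C_1$ is large enough, then $W_2(\nu,\nu|_{\mathcal C})\le W$.*

*Proof.* Let $\rho$ be the density of $\nu$, and let $\Phi_1$ be the Brenier map from $\nu$ to $\nu|_{\mathcal C}$. Put $\Phi_s=(1-s)\mathrm{id}+s\Phi_1$. By McCann (1997), the image $\nu^{(s)}$ of $\nu$ under $\Phi_s$ has a density $\rho_s$ with $\rho_s(\Phi_sx)\det D\Phi_s(x)=\rho(x)$ for $\nu$-almost every $x$. Concavity of $\log\rho$ and of $\log\det$ gives

$$
\rho(\Phi_sx)\det D\Phi_s(x)\ge\rho(x)^{1-s}\big(\rho(\Phi_1x)\det D\Phi_1(x)\big)^s=\rho(x)\,\nu(\mathcal C)^s .
$$

Hence $\rho_s\le e^{s\Lambda}\rho$. For $s=1/\Lambda$ this gives $\chi^2(\nu^{(s)}\|\nu)\le e-1$. Lemma D.1(a) now yields $sW_2(\nu,\nu|_{\mathcal C})=W_2(\nu,\nu^{(s)})\le C$. ∎

Let $(X,X')$ be an optimal coupling of $\nu$ and $\nu|_{\mathcal C}$, and put $U=X-X'+b$. Then

$$
X=(X'-b)+U,\qquad X'\in\mathcal C,\qquad \mathbb EU=0,\qquad \mathbb E|U|^2\le W^2,\qquad |b|\le W. \tag{1}
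$$

Let $\mathcal G=\{z:\mathrm{dist}(z+b,\mathcal C)\le1/32\}$. Averaging (1) over $n$ independent copies and applying Chebyshev's inequality gives

$$
\mathbb P(S/\sqrt n\notin\mathcal G)\le1024W^2/n. \tag{2}
$$

Set $f=+\infty$ outside $\mathcal K$, and define

$$
G(z)=\Big(\min_{y\in\mathcal P}f\big((z+y)/3\big)-\ell\Big)_+ .
$$

This function is convex on $\mathbb R^d$ and finite on $\mathcal K$, and $G_i=G(S_i/\sqrt n)$. Let $r=1/100$. Call the dictionary *good* if $G(z+3(b+v))=0$ for all $z\in\mathcal G$ and all $|v|\le r$.

**Lemma A.2 (Margin).** *The dictionary is good with probability at least $1-1/(C_4W)$.*

*Proof.* Write $\xi_j=(\xi_j'-b)+U_j$ as in (1), independently over $j$. Split the indices into blocks of size $k=\lceil(64W)^2\rceil$. For one block, symmetrization and contraction give

$$
\mathbb E\sup_{|\theta|\le1}\Big(\mathbb E\langle\theta,U\rangle_--\frac1k\sum_j\langle\theta,U_j\rangle_-\Big)\le\frac{2W}{\sqrt k}\le\frac1{32}.
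$$

The supremum is nonnegative, so it is at most $1/16$ with probability at least $1/2$. With probability at least $1-1/(C_4W)$ this happens in some block. Assume that it does.

Consider the compact convex set $\mathcal M=(\mathcal C-b)-\mathrm{conv}(0,U_1,\dots,U_m)$. Both $X'-b$ and $U$ are centered. So the support function of $\mathcal M$ at a unit vector $\theta$ is at least

$$
\mathbb E\langle\theta,X'-b\rangle_++\mathbb E\langle\theta,U\rangle_--\tfrac1{16}
=\tfrac12\mathbb E|\langle\theta,X'-b\rangle|+\tfrac12\mathbb E|\langle\theta,U\rangle|-\tfrac1{16}
\ge\tfrac12\mathbb E|\langle\theta,X\rangle|-\tfrac1{16}.
$$

By Lemma D.2(a) this is at least $1/16$. Therefore $\mathcal M$ contains the centered ball of radius $1/16$.

Take $z\in\mathcal G$ and $|v|\le r$. Write $z=a_1-b+e$ with $a_1\in\mathcal C$ and $|e|\le1/32$. Since $|e+3v|\le1/16$, we have
$$e+3v=a_2-b-\sum_jw_jU_j$$
for some $a_2\in\mathcal C$ and weights $w_j\ge0$ with $\sum_jw_j\le1$. The point $a_3=b+\sum_jw_j(\xi_j'-b)$ also lies in $\mathcal C$, and

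$$
z+3(b+v)+\sum_jw_j\xi_j=a_1+a_2+a_3 .
$$

One third of this point lies in $\mathcal C$, so $G(z+3(b+v))=0$. ∎

For a good dictionary, convexity along the line through $z$ and $z+3(b+v)$ gives

$$
G\big(z+3\lambda(b+v)\big)\le(1-\lambda)G(z),\qquad G\big(z-3\lambda(b+v)\big)\ge(1+\lambda)G(z) \tag{3}
$$

for all $z\in\mathcal G$ and $|v|\le r$.

**Lemma A.3 (A tilt is almost a shift).** *For $|v|\le c$ there is a coupling of $S\sim\sigma$ and $S^v\sim\sigma_v$ with $\mathbb E|S^v-S-v|^2\le C|v|^2/n$.*

*Proof.* Let $h=v/\sqrt n$. Lemma D.2(b) gives $\chi^2(\nu_h\|\nu)\le C|h|^2$. Tested against linear functions, it also shows that the mean of $\nu_h$ is within $C|h|^2$ of $h$. By Lemma D.1(a), there are independent couplings $(X_i,X_i^h)$ of $\nu$ and $\nu_h$ with $\mathbb E|X_i^h-X_i|^2\le C|h|^2$.

The sum $S^v=n^{-1/2}\sum_iX_i^h$ has law $\sigma_v$. The difference $S^v-S$ has total variance at most $C|v|^2/n$, and its mean is within $C|v|^2/\sqrt n$ of $v$. ∎

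Let $q$ be the probability that a probe meets $\mathcal C$ in this step. Put $c_*=c_0r/8$, with $c_0$ from Lemma D.1(b).

**Lemma A.4 (Duel).** *For every valid referee, $\mathbb E\langle b,S_I\rangle\ge c_*-2q/\eta$.*

*Proof.* Condition on a good dictionary, and let $q'$ be the corresponding conditional probability that a probe meets $\mathcal C$. After relabeling the probes, assume $\mathbb P(I=1)\le1/2$. Let $\alpha(S_1,S_2)=\mathbb P(I=1\mid S_1,S_2)$.

Let $\pi=\sigma\otimes\sigma$ and $\pi^+=\sigma_{\eta b}\otimes\sigma_{-\eta b}$. Since $\mathbb ES_2=0$, we have $\mathbb E\langle b,S_I\rangle=\mathbb E[\alpha\,\langle b,S_1-S_2\rangle]$. Lemma D.2(b), applied to $\pi$, therefore gives

$$
\int\alpha\,d\pi^+\le\frac12+\eta\,\mathbb E\langle b,S_I\rangle+C\eta^2W^2. \tag{4}
$$

We now bound the left side from below. Define

$$
D=\big\{\sqrt n\,(z_1,z_2):\ z_1,z_2\in\mathcal G\cap\mathcal K,\ \ 0<G(z_1)\le G(z_2)\big\}.
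$$

By symmetry and (2), $\pi(D)\ge\frac12-q'-2048W^2/n$. Let $D_\delta$ be the $\delta$-neighborhood of $D$, where $\delta=\eta r/2$. Our constants ensure that $c_0\delta$ and $2048W^2/n$ are both at most $1/8$. Then

$$
\pi(D_\delta)\ge\tfrac12+c_0\delta-2q'-2048W^2/n .
$$

For $q'\le1/8$ this follows from Lemma D.1(b). For $q'>1/8$ it follows from $D\subseteq D_\delta$ and $q'\ge c_0\delta$.

By Lemma A.3, we can couple $(S_1,S_2)\sim\pi$ with $(S_1^+,S_2^+)\sim\pi^+$ so that

$$
|S_1^+-S_1-\eta b|\le\delta,\qquad|S_2^+-S_2+\eta b|\le\delta,
$$

except with probability $CW^2/n$. Suppose that these bounds hold and that $(S_1,S_2)\in D_\delta$. Since $\eta/\sqrt n=3\lambda$, there are $\sqrt n(z_1,z_2)\in D$ and $|v_1|,|v_2|\le r$ with

$$
S_1^+/\sqrt n=z_1+3\lambda(b+v_1),\qquad S_2^+/\sqrt n=z_2-3\lambda(b+v_2).
$$

By (3),

$$
G(S_1^+/\sqrt n)\le(1-\lambda)G(z_2)<(1-\lambda)G(S_2^+/\sqrt n).
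$$

Validity forces $\alpha=1$ at $\pi$-almost every pair satisfying this strict inequality, and $\pi^+\ll\pi$. Hence $\int\alpha\,d\pi^+\ge\frac12+c_0\delta-2q'-CW^2/n$. Comparing with (4),

$$
\mathbb E\langle b,S_I\rangle\ge4c_*-C\eta W^2-\frac{CW^2}{n\eta}-\frac{2q'}\eta\ge2c_*-\frac{2q'}\eta ,
$$

provided $c_2$ is small enough and then $C_3$ is large enough.

For any dictionary, the conditional expectation is at least $-2\mathbb E|\langle b,S\rangle|\ge-2W$. Averaging over the dictionary and using Lemma A.2 with $C_4$ large proves the claim. ∎

**Lemma A.5 (Conditioning).** *The updated measure $\nu'$ satisfies*

$$
\mathbb E\log\frac{\nu'(\mathcal C)}{\nu(\mathcal C)}\ge\frac{\mathbb E\langle b,S_I\rangle}{2\sqrt n}-\frac{CW^2}n .
$$

*Proof.* Write $X_i=(X_i'-b)+U_i$ as in (1), and put $S'=S+(X_1'-X_1)/\sqrt n$. Let $P$ and $Q$ be the laws of $S+\zeta$ and $S'+\zeta$, and let $\phi=dQ/dP-1$. By Bayes' rule, $\nu'(\mathcal C)/\nu(\mathcal C)=1+\phi(Y)$. Convexity of the KL divergence gives

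$$
\int\big(\phi-\log(1+\phi)\big)\,dP=\mathrm{KL}(P\|Q)\le\tfrac12\mathbb E|S-S'|^2\le\frac{W^2}{2n}. \tag{5}
$$

We claim that $\phi$ is almost linear:

$$
\int\Big|\phi(y)-\frac{\langle b,y\rangle}{2\sqrt n}\Big|\,P(dy)\le\frac{CW^2}n. \tag{6}
$$

Take a measurable $g$ with $|g|\le1$, and let $u(s)=\mathbb Eg(s+\zeta)$. Then $|\nabla u|\le1$ and $\|\nabla^2u\|_{\rm op}\le2$. Put $\beta=\mathbb E\langle\nabla u(S),b\rangle$. Taylor's formula gives

$$
\int g\phi\,dP=\mathbb E[u(S')-u(S)]=\frac{\beta-\mathbb E\langle\nabla u(S),U_1\rangle}{\sqrt n}+O(W^2/n).
$$

By exchangeability, $U_1$ can be replaced here by $\frac1n\sum_iU_i$, whose expected norm is at most $W/\sqrt n$. So $\int g\phi\,dP=\beta/\sqrt n+O(W^2/n)$.

Next, Lemma A.3 gives $|\mathbb Eu(S^{\epsilon b})-\mathbb Eu(S+\epsilon b)|\le C\epsilon W/\sqrt n$. Dividing by $\epsilon$ and letting $\epsilon\to0$ yields $\mathbb E[u(S)\langle b,S\rangle]=\beta+O(W/\sqrt n)$. Gaussian integration by parts gives $\mathbb E[g(S+\zeta)\langle b,\zeta\rangle]=\beta$. Thus

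$$
\int g(y)\langle b,y\rangle\,P(dy)=2\beta+O(W/\sqrt n).
$$

Combining the two estimates and taking the supremum over $g$ proves (6).

The law of $Y$ is at most $2P$, because $Y$ equals $S_1+\zeta$ or $S_2+\zeta$. The integrands in (5) and (6) are nonnegative, so their expectations at $Y$ are at most twice the stated bounds. The lemma follows from $\mathbb E\langle b,Y\rangle=\mathbb E\langle b,S_I\rangle$. ∎

*Proof of Theorem 4.2.* Let $\Psi_j\ge0$ be the value of $-\log\nu(\mathcal C)$ after step $j$. Let $Z_j$ indicate that a probe meets $\mathcal C$ in step $j$. Put $\gamma=c_*/(4\sqrt n)$ and $C_5=4/c_*$, so that $\gamma N\ge\Lambda$.

For $C_3$ large we have $\eta\sqrt n\ge1$, and the error term of Lemma A.5 is at most $\gamma$. So whenever $\Psi_{j-1}\le\Lambda$, Lemmas A.4 and A.5 give

$$
\mathbb E[\Psi_j-\Psi_{j-1}+\gamma-Z_j\mid\text{past}]\le0 .
$$

Let $\tau$ be the first $j$ with $Z_j=1$, $\Psi_j>\Lambda$ or $j=N$. Since $\sum_{j\le\tau}Z_j\le1$, optional stopping gives $\mathbb E[\Psi_\tau+\gamma\tau]\le L+1=\Lambda/4$. If no probe meets $\mathcal C$, then $\Psi_\tau+\gamma\tau\ge\Lambda$. By Markov's inequality this has probability at most $1/4$. ∎

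### A.2 Proof of Theorem 4.1

For the analysis, let the interaction continue past round $T$ until all searches have ended. Let $\Gamma$ be as in Lemma D.3.

**Evaluating a probe.** Fix $\ell\ge-1$, $\Delta\in(0,1]$ and a probe $\mathcal Q$, and write $F=\min_{\mathcal Q}f$. For $\delta=1,\frac12,\frac14,\dots$, run the algorithm of Lemma D.3 on $\mathcal Q$ for $J_\delta=\lceil4\Gamma^2/\delta^2\rceil$ rounds. Let $\hat F$ be the average observation and $\bar x$ the average action of this run.

- If $\hat F+\delta\le\ell+\Delta$, return the *point* $\bar x$.
- Otherwise, if $\delta\le\lambda(\hat F-\ell)/4$, return the *value* $\hat G=\hat F-\ell$.
- Otherwise, continue with the next $\delta$.

One of the first two cases occurs once $\delta\le\lambda\Delta/8$. So every stage has $\delta\ge\lambda\Delta/16$, and the evaluation takes at most $C\Gamma^2/(\lambda\Delta)^2$ pulls.

Suppose that all runs are clean in the sense of Lemma D.3. Then $|\hat F-F|\le\delta$, and $f(\bar x)\le\hat F+\delta$ by convexity. This has three consequences.

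First, a returned point has loss at most $\ell+\Delta$.

Second, a returned value satisfies $|\hat G-(F-\ell)|\le\lambda\hat G/4$. In particular $F>\ell$, so a probe that meets $\{f\le\ell\}$ must return a point. Also, naming the probe with the smaller value is a valid decision, because $(1-\lambda)(1+\lambda/4)\le1-\lambda/4$.

Third, $F-\ell\le10\delta/\lambda$ at every stage that is reached. At the first stage this holds because $F-\ell\le2$. At later stages it holds because the previous stage did not stop. Summing over all pulls of the evaluation,

$$
\sum_t(f(x_t)-\ell)_+\le\sum_\delta J_\delta\Big(\frac\delta2+\frac{10\delta}\lambda\Big)\le\frac{C\Gamma^2}{\lambda^2\Delta}.
$$

**The search.** The routine $\mathtt{Search}(\ell,\Delta,L)$ runs Algorithm 1 from scratch $\lceil2\log_2T\rceil$ times, deciding duels by these evaluations. It stops as soon as a point is returned. We have $N=O(L^3)$, $\Gamma^2=L^6\,\mathrm{polylog}(LT)$ and $\lambda^{-2}=O(L^8)$. So we can choose an increasing $H(L)=L^{17}\mathrm{polylog}(LT)$ for which the following hold.

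(a) The search uses at most $H(L)/\Delta^2$ pulls.

(b) If all runs are clean, then $\sum_t(f(x_t)-\ell)_+\le H(L)/\Delta$, and any returned point has loss at most $\ell+\Delta$.

(c) If $\mu(f\le\ell)\ge e^{-L}$, the probability that all runs are clean and no point is returned is at most $T^{-4}$.

To prove (c), consider the referee that follows the estimates until a run is unclean or a point is returned, and uses exact minima from then on. This referee is valid. On the event in (c) it agrees with the real search, and no probe meets $\{f\le\ell\}$. By Theorem 4.2, this has probability at most $4^{-\lceil2\log_2T\rceil}$.

**The regret.** Since $\sum_j\Delta_j=1$, we have $u_j\ge0$ and $\ell_j\ge-1$. Every epoch has $B\Delta_j\ge1$. Hence there are at most $3\log T$ epochs, and each has at most $B/\Delta_j\le T^2$ pulls. With probability at least $1-6T^{-4}\log T\ge1-1/T$, all runs are clean and every search with $\mu(f\le\ell_j)\ge e^{-L_j}$ returns a point. We work on this event, which does not depend on $p$. On it, $f(\hat x)\le u_j$ at the start of epoch $j$.

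Fix $p$, let $L=\lceil\log(1/p)\rceil$, and let $j^*$ be the first index with $B\Delta_{j^*}<H(L)$. We claim that

$$
u_j\le f_p+3\Delta_j\qquad\text{for all }j\le j^*.
$$

This holds for $j=0$. Let $j<j^*$, so that $L_j\ge L$. If the search returns a point, then $u_{j+1}=u_j-\Delta_j\le f_p+2\Delta_j$. Otherwise $\mu(f\le\ell_j)<p$, so $\ell_j<f_p$ and again $u_{j+1}\le f_p+2\Delta_j$. Since $2\Delta_j=3\Delta_{j+1}$, the claim follows.

For $j<j^*$ we have $\ell_j\le f_p+\Delta_j$. By (a) and (b), epoch $j$ then contributes at most $2H(L_j)/\Delta_j\le2B$ to $R_p(T)$.

For $j\ge j^*$ we have $\ell_j\le u_j\le u_{j^*}\le f_p+3H(L)/B$. Such an epoch contributes at most $B$, plus $3H(L)/B$ for each of its rounds up to time $T$. Each final pull of $\hat x$ also contributes at most $3H(L)/B$. Adding these terms proves the bound.

For known $p$, take $B=\sqrt{TH(L)}$. If this exceeds $T$, the stated rate already follows from $R_p(T)\le T$. ∎

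## B Proof of Theorem 5.1

For $\omega\in\{\pm1\}^k$ let $a_\omega=\omega/\sqrt k$. We need an affine map $y:\mathcal K\to\mathbb R^k$ with $\mu(|y-a_\omega|\le1/4)\ge p$ for every $\omega$.

- For the cube, take $y=(x_1,\dots,x_k)/\sqrt k$. The box $\{x:|x_i-\omega_i|\le1/4\text{ for }i\le k\}$ has measure $8^{-k}$.
- In general, make $\mu$ isotropic and take $y=20(x_1,\dots,x_k)$. Lemma D.2(c), applied to this marginal, gives measure at least $(Ck)^{-k}$.

Let $\Delta=k/(7\sqrt T)$ and $f_\omega=\Delta\big(|y-a_\omega|^2-\frac1{16}\big)_+$. The condition on $T$ ensures $f_\omega\le1$, so $f_\omega\in\Xi_{\mu,p}$.

Suppose that the regret is below $\Delta T/16=k\sqrt T/112$ for every $\omega$. Write $y_t=y(x_t)$. Then $\mathbb E_\omega\sum_t|y_t-a_\omega|^2\le T/8$, and hence $\mathbb E_\omega\sum_t|y_t|^2\le3T$.

Let $\omega^i$ be $\omega$ with sign $i$ flipped. Since $|f_\omega-f_{\omega^i}|\le4\Delta|y_i|/\sqrt k$, the chain rule gives

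$$
\frac1k\sum_{i=1}^k\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^i})\le\frac{24\Delta^2T}{k^2}\le\frac12 .
$$

By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^i})$ over $i$ is at most $1/2$. So for each $t$, the average of $\mathbb P_\omega(\omega_iy_{t,i}\le0)$ over $\omega$ and $i$ is at least $1/4$. Each coordinate with $\omega_iy_{t,i}\le0$ adds at least $1/k$ to $|y_t-a_\omega|^2$. Thus $\mathbb E_\omega\sum_t|y_t-a_\omega|^2\ge T/4$ for some $\omega$, a contradiction. ∎

## C Proof of Theorem 6.1

**Step 1: the body.** Let $d$ be large in terms of $m$, and let $M=400d$. Draw independent standard Gaussian vectors $u_1,\dots,u_M\in\mathbb R^d$. Put $\|x\|=\max_i|\langle u_i,x\rangle|$ and $\mathcal K=\{x:\|x\|\le1\}$. We show that, with positive probability,

(i) $\frac12|x|^2\le\frac1M\sum_i\langle u_i,x\rangle^2\le2|x|^2$ for all $x$;

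(ii) $\mathbb E_g\|Og\|\ge k/2$ for every $k\le m+1$ and every linear isometry $O:\mathbb R^k\to\mathbb R^d$, where $g\sim N(0,I_k)$.

Property (i) is the standard singular-value bound for Gaussian matrices, and its probability tends to one.

For (ii), let $w(O)$ be the $W_2$ distance between $N(0,I_k)$ and the empirical law of the vectors $O^\top u_i$. For fixed $O$, this is an $M^{-1/2}$-Lipschitz function of a standard Gaussian matrix, and its mean tends to zero as $M\to\infty$. So for large $d$,
$$\mathbb P\big(w(O)>\sqrt k/4\big)\le e^{-Mk/128}.$$

The isometries have a $\sqrt k/8$-net in Hilbert–Schmidt norm of size at most $17^{dk}$. Under (i), $|w(O)-w(O')|\le\sqrt2\,\|O-O'\|_{\rm HS}$. Since $400/128>\log17$, a union bound gives $w(O)\le\sqrt k/2$ for all $O$ and all $k\le m+1$, with probability tending to one. Coupling $g$ optimally with a random one of the vectors $O^\top u_i$, we obtain

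$$
\mathbb E\|Og\|\ge\mathbb E\langle O^\top u_i,g\rangle\ge k-\sqrt k\,w(O)\ge k/2 .
$$

From now on, fix vectors $u_i$ satisfying (i) and (ii).

**Step 2: all small sections are narrow.** Let $E$ be a linear subspace of dimension at most $m+1$, and let $g$ be standard Gaussian in $E$. Let $x(g)$ maximize $\langle g,x\rangle$ over $E\cap\mathcal K$, and put $D=\mathbb E[x(g)g^\top]$. Lemma D.4(a) gives $\mathbb E\|Dg\|\le C\log m$.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $D$. The contraction principle and (ii) give $\mathbb E\|Dg\|\ge s_kk/2$ for each $k$. Therefore

$$
\mathbb E\max_{x\in E\cap\mathcal K}\langle g,x\rangle=\operatorname{tr}D\le\sum_ks_k\le C\log^2m. \tag{7}
$$

**Step 3: a random functional.** Let $J=m^4$ and $\theta=J^{-1/2}\sum_{j\le J}g_ju_{i_j}$. Here the $g_j$ are standard Gaussian scalars and the $i_j$ are uniform indices, all independent. By Markov's inequality,

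$$
\mathbb P\Big(\max_{x\in\mathcal K}|\langle\theta,x\rangle|\le10m^2\Big)\ge0.9. \tag{8}
$$

Fix $E$ as in Step 2, and let $v_i$ be the projection of $u_i$ onto $E$. By (i), the average of $|v_i|^2$ is at most $3m$. Call $i$ *heavy* if $|v_i|^2>m^3$. At most a fraction $3/m^2$ of the indices is heavy. So the heavy terms contribute at most $3\sqrt J/m^2=3$ to $\mathbb E\max_{E\cap\mathcal K}\langle\theta,x\rangle$.

Given the indices, the remaining terms project to a Gaussian vector in $E$ with some covariance $\Sigma$. We have $\mathbb E\Sigma\preceq2I$ and $\mathbb E\|\Sigma-\mathbb E\Sigma\|_{\rm HS}^2\le m^3\cdot3m/J=3$. Hence $\mathbb E\|\Sigma\|_{\rm op}^{1/2}\le2$, and these terms contribute at most twice the quantity in (7).

Set $s=C_6\log^2m\ge40$, with $C_6$ large. For every such $E$, Markov's inequality gives

$$
\mathbb P\Big(\max_{x\in E\cap\mathcal K}\langle\theta,x\rangle\le s/2\Big)\ge0.9. \tag{9}
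$$

**Step 4: many points reach level $s$.** By Lemma D.4(b) and (i), $\mathrm{vol}(\mathcal K)\ge(2/\sqrt{2M})^d$. So there is a constant $c_7$ such that every Euclidean ball of radius $c_7$ has $\mu$-measure at most $2^{-d}$.

Draw $x_1,\dots,x_Q$ independently from $\mu$, where $Q=\lceil e^{C_8s^2}\rceil$. For large $d$ they are pairwise $c_7$-separated with probability at least $0.99$. Given this, (i) and Hoeffding's inequality show that

$$
\frac1J\sum_j\langle u_{i_j},x_a-x_{a'}\rangle^2\ge c_7^2/4\qquad\text{for all }a\ne a',
$$

except with probability $Q^2e^{-cJ}$. This is at most $0.01$ for large $m$.

Given such points and indices, the variables $\langle\theta,x_a\rangle$ are jointly Gaussian. They have variance at most $1$ and are $c_7/2$-separated in $L^2$. For $C_8$ large, Sudakov's inequality shows that their expected maximum is at least $s+4$. By Gaussian concentration, the maximum is at least $s$ with conditional probability at least $0.99$.

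Put $p=1/(20Q)$, so that $p\ge\exp(-C\log^4m)$. For any $\theta$ with $\mu(\langle\theta,x\rangle\ge s)<p$, the chance that some $x_a$ reaches level $s$ is at most $0.05$. Consequently

$$
\mathbb P_\theta\big(\mu(\langle\theta,x\rangle\ge s)\ge p\big)\ge0.9. \tag{10}
$$

**Step 5: the hard loss.** Let $E$ be the linear span of the algorithm's subspace $V$, which is independent of $\theta$. The events in (8), (9) and (10) hold together with probability at least $0.7$. So some fixed $\theta$ satisfies the conditions in (8) and (10), and satisfies the condition in (9) with probability at least $0.7$ over $V$. For this $\theta$ we have $s\le10m^2$. Hence

$$
f(x)=\frac{(s-\langle\theta,x\rangle)_+}{20m^2}
$$

takes values in $[0,1]$ and belongs to $\Xi_{\mu,p}$. With probability at least $0.7$, every point of $V\cap\mathcal K$ has loss at least $s/(40m^2)\ge1/m^2$. The regret is therefore at least $T/(2m^2)$. ∎

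## D Auxiliary Lemmas

In the first two lemmas, $\nu$ is an isotropic log-concave measure on $\mathbb R^k$ and $X\sim\nu$. No constant depends on $k$.

**Lemma D.1 (KLS theorem and consequences).** *Every locally Lipschitz $u$ satisfies $\mathrm{Var}_\nu(u)\le C\int|\nabla u|^2d\nu$. Consequently:*

*(a) $W_2^2(\nu',\nu)\le C\chi^2(\nu'\|\nu)$ for every probability measure $\nu'$.*

*(b) If $\nu(D)\ge1/4$, then the $\delta$-neighborhood of $D$ has measure at least $\min\{3/4,\ \nu(D)+c_0\delta\}$.*

The Poincaré inequality is Theorem 1.1 of Bizeul et al. (2026); see also Balasubramanian and Kasiviswanathan (2026). It implies (a) by Liu (2020). For log-concave measures it implies Cheeger's isoperimetric inequality (see Milman, 2009), whose integrated form is (b).

**Lemma D.2.** *(a) $\mathbb E|\langle\theta,X\rangle|\ge|\theta|/4$ for every $\theta$.*

*(b) If $|h|\le c$, then $\big\|\frac{d\nu_h}{d\nu}-1-\langle h,\cdot\rangle\big\|_{L^2(\nu)}\le C|h|^2$.*

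*(c) The density of $\nu$ is at least $2^{-8k}$ on the centered ball of radius $1/9$.*

*Proof.* Lovász and Vempala (2007, Section 5) prove (c). They also show that a one-dimensional isotropic log-concave variable $Z$ has density at most $1$ and satisfies $\mathbb P(|Z|>t)\le e^{1-t}$. The density bound gives (a). The tail bound and $|e^a-1-a|\le a^2e^{|a|}$ give $\|e^{\langle h,\cdot\rangle}-1-\langle h,\cdot\rangle\|_{L^2(\nu)}\le C|h|^2$. In particular the normalizing constant of $\nu_h$ is $1+O(|h|^2)$, and (b) follows. ∎

**Lemma D.3** (Fokkema et al., 2024, Theorem 2, with a sub-Gaussian tail bound). *There is $\Gamma=m^{3/2}\mathrm{polylog}(mT)\ge1$ with the following property. For every compact convex $\mathcal Q\subseteq\mathcal K$ of dimension at most $m$ and every $J\le T^2$, some algorithm playing in $\mathcal Q$ satisfies, with probability at least $1-T^{-6}$,*

$$
\sum_{t\le J}\big(f(x_t)-\min_{\mathcal Q}f\big)\le\Gamma\sqrt J\qquad\text{and}\qquad\Big|\sum_{t\le J}\varepsilon_t\Big|\le\Gamma\sqrt J .
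$$

We call a run *clean* if both inequalities hold.

**Lemma D.4.** *(a)* (Pisier, 1989, Chapter 2.) *Let $\|\cdot\|$ be a norm on $\mathbb R^k$, let $g$ be standard Gaussian, and let $x(g)$ be measurable with $\|x(g)\|\le1$. Then $D=\mathbb E[x(g)g^\top]$ satisfies $\mathbb E\|Dg\|\le C\log(2k)$.*

*(b)* (Vaaler, 1979.) *Every central $d$-dimensional section of $[-1,1]^M$ has volume at least $2^d$.*

The uniform control of projections in Step 1 of Appendix C is in the spirit of results on projection pursuit (Montanari and Zhou, 2022).
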